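# Auto-Regressive Perceptrons are Universal Learners without Chain-of-Thought Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear next-token predictors can learn any efficiently computable function, provided that the training data spells out every step of its computation. We show that they are universal learners even when no such step is ever shown. We consider Rosenblatt's perceptron, started from zero weights, which feeds its outputs back as inputs and is corrected only on its last output. For every efficient online learning algorithm with mistake bound $M$, we construct a binary string with the following property: when it is prepended to every input, the perceptron makes at most $2M+3$ mistakes. The string does not depend on the target function or on the data. It follows that a single threshold unit, trained on final answers alone, learns exactly the efficiently learnable classes, in both the mistake-bound and the PAC model. For example, it learns parities on $n$ bits with $2n+3$ mistakes. The results extend to SGD on the cross-entropy of the answer token. They fail, for every input encoding of polynomial length, if either the feedback or the sharing of weights across steps is removed.

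## 1 Introduction

Language models solve difficult problems by writing intermediate steps before they answer. Malach (2024) showed that this ability asks very little of the architecture: a linear next-token predictor, trained on suitable Chain-of-Thought (CoT) data, can approximate any efficiently computable function. Even a single threshold unit that uses the same weights at every step is enough (Magen et al., 2026). These results, however, need a teacher who already knows how to compute the target and writes out the computation for each example. Malach identifies such data as a significant cost of the approach. This leaves a basic question open. Does auto-regression only let a linear model imitate a given computation, or does it also help the model *discover* an unknown function from input-label pairs?

In this work we answer the question for the perceptron (Rosenblatt, 1958). The weights start at zero. The unit reads a prompt, runs auto-regressively for $T$ steps, and returns its last token as the answer. If the answer is wrong, the classical update is applied once, at the last step. The intermediate tokens are never labeled or graded, and no gradient passes through them. The prompt is a fixed binary *prefix*, which plays the role of a system prompt, followed by the raw input.

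**Theorem 1.1 (informal).** *For every efficiently learnable class $\mathcal F$ there is a prefix of polynomial length with which the auto-regressive perceptron, started from zero weights and trained only on input-label pairs, efficiently learns every $f\in\mathcal F$. If some efficient online algorithm makes at most $M$ mistakes on $\mathcal F$, the perceptron makes at most $2M+3$.*

The converse is immediate, since this perceptron is itself an efficient algorithm. So the theorem determines its learning power exactly.

To appreciate the role of auto-regression, consider $T=1$. A fixed prefix is then just a bias term, and the perceptron cannot learn XOR (Minsky & Papert, 1969). Even with an arbitrary feature map, it needs exponentially many features to learn parities (Forster, 2002). With feedback, the same update rule learns parities with $2n+3$ mistakes, where $n$ is the optimum over all deterministic algorithms.

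The proof has to overcome two obstacles. First, a model with zero weights contains no program, and its only way to acquire one is to add or subtract its own context. We design the prefix so that, after one mistake, the model generates a CoT that spells out a weight vector. The second mistake writes this vector into the weights. Second, every later mistake adds or subtracts another whole CoT, in the same coordinates that hold the program. We arrange that these updates preserve the program and record the misclassified example, which later chains read back.

**Remark 1.2.** These are results about learning power up to polynomial factors. The prefix is designed, the learning rate is inverse-polynomially small relative to the firing threshold, and the lengths of the prefix and the CoT are polynomials of large degree. We do not claim that practical models learn by this mechanism.

## 2 Related Work

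**Learning with CoT Supervision.** Wies et al. (2023) and Malach (2024) showed that intermediate supervision makes arbitrary efficient computations learnable. Joshi et al. (2025) introduced the time-invariant setting that we use. Magen et al. (2026) proved that one time-invariant neuron simulates any threshold circuit with polynomial overhead. We borrow their idea of placing gates on a Sidon-type set, so that different wires use different weights. Both of the latter papers show that, under cryptographic assumptions, the class of *all* auto-regressive threshold units cannot be learned efficiently from final answers. We show that such barriers, which apply to every efficient algorithm, are the only barriers for the perceptron rule. Sample complexity and mistake bounds for general next-token classes are studied by Hanneke et al. (2026) and Doron-Arad et al. (2026).

**Learning from Final Answers.** Policy gradient with outcome rewards has been analyzed for parity after pre-training on data that includes CoT (Tsilivis et al., 2025), for graph traversal (Ran-Milo et al., 2026), and for linear models over fixed features, where the guarantees depend on a base model (Mousavi-Hosseini & Erdogdu, 2026). Our setting has no base model and no exploration, and covers every efficiently learnable class.

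**Related Theoretical Work.** The closest results are those of Abbe & Sandon (2020) and Abbe et al. (2021), who showed that SGD on neural networks can simulate any efficient learning algorithm. The plan of storing examples in weights and running the learner as a circuit is theirs. Their simulations build the learner into the wiring and initial weights of a deep network, which is trained by back-propagation. Ours uses one unit with zero initial weights, so the update rule must itself install the learner. The use of a prompt as a program for a model with *fixed* weights appears in Schuurmans et al. (2024). Perceptrons that generate sequences from their own outputs were studied in statistical physics by Eisenstein et al. (1995).

## 3 Theory

The principle behind our results is that, under weight sharing, each integer $j$ has two roles. It is a *position*, that of the token generated $j$ steps before the answer. It is also a *lag*, indexing the weight that connects any two tokens at distance $j$. The update at the last step adds the token at position $j$ to the weight at lag $j$, or subtracts it. By choosing its CoT, the model therefore chooses how its own weights will change.

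In Section 3.1 we define the model and state the learnability results. In Section 3.2 we describe the construction. In Section 3.3 we show that feedback and weight sharing are both necessary. All proofs are in Appendix A.

### 3.1 Learnability Results

Tokens are in $\{0,1\}$. We index a sequence backwards from its last token:

- $s_0$ is the answer.
- $s_1,\dots,s_{T-1}$ are the intermediate tokens, with $s_{T-1}$ generated first.
- The input $x\in\{0,1\}^n$ occupies the positions $I=\{T,\dots,T+n-1\}$.
- The prefix $p$ occupies the positions $T+n,\dots,d$. We set $s_j=0$ for $j>d$.

**Definition 3.1.** The *Auto-Regressive (AR) perceptron* with prefix $p$, length $T$ and threshold $\theta$ keeps a vector $w\in\mathbb Z^d$, initially zero. On an example $(x,y)$, it generates

$$s_j=\mathbf 1\Big[\sum_{\ell=1}^d w_\ell\, s_{j+\ell}\ge\theta\Big]\qquad\text{for } j=T-1,\dots,1,0,$$

answers $s_0$, and updates

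$$w_\ell\leftarrow w_\ell+(y-s_0)\,s_\ell\qquad\text{for } \ell=1,\dots,d .$$

We call the sum inside the indicator the *score* at position $j$. A *mistake* is a round with $s_0\ne y$.

Equivalently, the threshold is $1$ and the learning rate is $1/\theta$. For $T=1$ this is the classical perceptron with a fixed threshold.

**Definition 3.2.** An *online learner* is a function $A(h,x)\in\{0,1\}$ of a list $h$ of labeled examples and an input $x$. It has *mistake bound* $M$ on a class $\mathcal F$ if, on every sequence labeled by some $f\in\mathcal F$, it errs at most $M$ times when $h$ is the list of preceding examples.

We encode a list of length at most $M$ as $\mu(h)\in\{0,1\}^K$, where $K=M(n+2)$. The $i$-th of the $M$ slots holds $(1,x,y)$ for the $i$-th example, and unused slots are zero. We say that $A$ has *size $S$ on lists of length at most $M$* if a Boolean circuit with at most $S$ gates and inputs computes $A(h,x)$ from $(\mu(h),x)$.

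For a polynomial-time learner, such a circuit can be constructed in time $\mathrm{poly}(n,M)$. Our main result is an exact simulation.

**Theorem 3.3.** *Let $A$ have size $S$ on lists of length at most $M$, where $M\ge1$. There is $\theta_0=\mathrm{poly}(S)$ such that for every integer $\theta\ge\theta_0$ one can compute from the circuit, in time $\mathrm{poly}(S,\theta)$, a prefix $p$ and a length $T\le\mathrm{poly}(S,\theta)$ with the following property.*

*Run the AR perceptron on any sequence of labeled examples. For $0\le i\le M$, whenever it has made exactly $2i+3$ mistakes, its answer on every $x\in\{0,1\}^n$ is $A(h_i,x)$. Here $h_i$ lists the examples on which it made mistakes number $4,6,\dots,2i+2$, and $h_0$ is empty. At every other mistake count below $2M+3$, its answer does not depend on $x$.*

The theorem makes no assumption on the examples, which may be noisy or adversarial.

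**Mistake Bounds**

By construction, $A$ errs on every entry of $h_i$. A mistake bound for $A$ therefore limits the length of this list.

**Corollary 3.4.** *If a polynomial-time online learner has mistake bound $M$ on $\mathcal F$, then an AR perceptron with $|p|,T,\theta\le\mathrm{poly}(n,M)$ has mistake bound $2M+3$ on $\mathcal F$. In particular, an AR perceptron learns parities on $n$ bits with at most $2n+3$ mistakes.*

The prefix need not be tailored to the class. Fix a universal machine on which programs are run.

**Corollary 3.5.** *For every $n$ and $t$ there is one AR perceptron, constructible in time $\mathrm{poly}(n,t)$ and with $|p|,T,\theta\le\mathrm{poly}(n,t)$, that satisfies the following for all classes $\mathcal F$ simultaneously. Suppose some program of at most $\log_2t$ bits has mistake bound $M\le t$ on $\mathcal F$, and predicts within $t$ steps on lists of length at most $M$. Then the perceptron has mistake bound $5(M+\log_2 (2t))+3$ on $\mathcal F$.*

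**PAC Learning**

If one-way functions exist, some efficiently PAC learnable classes have no efficient mistake-bound learner (Blum, 1994). The AR perceptron learns these classes too.

Let $B$ be a possibly randomized algorithm that maps $m$ examples to a hypothesis. Assume that running $B$ and evaluating its hypothesis take time at most $t$. For a distribution $\mathcal D$ over labeled examples in which both labels occur, let $\mathcal D'$ be the equal mixture of $\mathcal D(\cdot\mid y=0)$ and $\mathcal D(\cdot\mid y=1)$.

**Corollary 3.6.** *For every $\epsilon\in(0,1)$ one can sample an AR perceptron, independently of the data, such that the sampling time and $|p|,T,\theta$ are at most $\mathrm{poly}(n,m,t,1/\epsilon)$, and the following hold on i.i.d. examples from any $\mathcal D$.*

1. *If both labels occur, the function computed after $2m+3$ mistakes is distributed exactly as the output of $B$ on $m$ i.i.d. examples from $\mathcal D'$. If the labels are balanced, then $\mathcal D'=\mathcal D$, and this takes $4m+6$ rounds in expectation.*
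2. *Suppose that $B$ has expected error at most $\epsilon$ on every distribution realizable by $\mathcal F$, and that $\mathcal D$ is realizable by $\mathcal F$. Let $N=\lceil(2m+3)/\epsilon\rceil$. Then the predictor used in a uniformly random one of the first $N$ rounds has expected error at most $5\epsilon$ on $\mathcal D$.*

The first part does not assume realizability, so it also applies to noise-tolerant and agnostic algorithms.

**Cross-Entropy Training**

The results carry over to sampled tokens and the usual next-token loss. Let $\sigma(z)=1/(1+e^{-z})$. In the *logistic model*, $s_j=1$ with probability $\pi_j=\sigma(\sum_\ell w_\ell s_{j+\ell}+b)$, where $b$ is a fixed bias. An SGD step on the cross-entropy of the answer token, with the sampled CoT as context, is $w_\ell\leftarrow w_\ell+\eta(y-\pi_0)s_\ell$.

**Theorem 3.7.** *Fix $p$, $T$, an integer $\theta$, a sequence of $N$ examples and $\delta\in(0,1)$. Let $\eta\ge4\ln(8Nd/\delta)$ and $b=-\eta(\theta-\frac12)$. Start SGD from any $w$ with $\|w\|_1\le\eta/8$, for example $w=0$. With probability at least $1-\delta$, the logistic model generates the same tokens as the AR perceptron in all $N$ rounds.*

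### 3.2 Simulation Results

We now describe the construction behind Theorem 3.3. Let $P$ be the set of positions at which the prefix equals $1$, and define its autocorrelation by

$$a(j)=|\{\ell\in P:\ \ell+j\in P\}|.$$

At any point in training, let $k$ be the number of mistakes so far with $y=1$ minus the number with $y=0$. Write $u_\ell=-w_\ell$ for $1\le\ell<T$. In our construction $u$ is always non-negative, so these weights only inhibit.

**Lemma 3.8.** *Assume that $\min P\ge2T+n$. After $t$ mistakes, the score at each position $0\le j<T$ equals*

$$k\,a(j)-\sum_{\ell=1}^{T-1}u_\ell\,s_{j+\ell}+\xi(j),\tag{1}$$

*where $|\xi(j)|\le nt$, and $\xi(j)=0$ for $j\ge n$. The sum in (1) involves no position of $P$.*

So the prefix supplies each position with an excitation $k\,a(j)$, which we can design. We say that position $j$ *fires* if $s_j=1$.

**The Network**

Given $(h,x)$, let $\hat y=A(h,x)$. Let $\omega\in\{0,1\}^K$ contain $(1,x,1-\hat y)$ in the first unused slot of $\mu(h)$ and zeros elsewhere, with $\omega=0$ if no slot is free. If the prediction is wrong and a slot is free, then $\mu(h)+\omega$ encodes the extended list.

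Since NOR gates are universal, we can build a simple acyclic graph of size $\mathrm{poly}(S)$ on the $n$ input bits and the following *nodes*:

- *Readers* $r_1,\dots,r_K$, which have no incoming edges. Reader $r_i$ is meant to output $1-\mu_i(h)$.
- *NOR gates*, fed by input bits, readers and other gates. When the readers are correct, one gate $o$ outputs $\hat y$, and for each $i$ there are $M+1$ gates that output $\hat y\oplus\omega_i$.
- *Cells* $c_1,\dots,c_K$. The predecessors of $c_i$ are the $M+1$ gates that output $\hat y\oplus\omega_i$.

We will assign each node a position, and we identify nodes and input bits with their positions. Let $Z_0$ consist of

- all nodes,
- a *wire* $\alpha-\beta$ for each edge $\alpha\to\beta$,
- a *source* $r_i+c_i$ for each $i\le K$.

These positions will be distinct, so $|Z_0|$ depends only on the graph. Define the *tolerance* $\tau(j)$ to be $1$ for readers, $M+1$ for cells, and $0$ for all other positions. Set

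$$\theta_0=\max\{40,\ 4(M+1)|Z_0|,\ 4n(2M+3)\},$$

and fix an integer $\theta\ge\theta_0$.

**The Reservoir**

When $k=1$, the answer position receives excitation $a(0)=|P|$, far more than $Z_0$ can cancel. To answer $0$, the model needs many additional inhibiting tokens.

Let $\nu=300\theta$, let $q\in[6\nu,12\nu]$ be a prime, and let $V_1,\dots,V_6\subseteq\mathbb F_q$ be disjoint sets of size $\nu$. We will choose positive integers $e$ and $g_v$, for $v\in\bigcup_iV_i$. For a tuple $\mathbf v$, write $g(\mathbf v)=\sum_ig_{v_i}$. Define

$$R^+=\{e+g(\mathbf v):\mathbf v\in V_1\times\dots\times V_6\},\qquad R^-=\{o-j: j\in R^+\}.$$

The *reservoir* is $R=R^+\cup R^-$, and we let $Z=Z_0\cup R$. We say that there is a *link into $j$ from $j'$, with lag $\ell$,* if $\ell\in Z$ and $j'=j+\ell\in Z\cup I$.

**Lemma 3.9.** *One can choose $T$, the node positions, $e$ and the $g_v$, in time and with magnitudes $\mathrm{poly}(S,\theta)$, so that the listed elements of $Z$ are distinct and lie in $[n,T)$. Moreover, the links into nodes, sources and reservoir positions are exactly the following:*

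1. *into $\beta$ from $\alpha$, with lag $\alpha-\beta$, for each edge $\alpha\to\beta$;*
2. *into $r_i$ with lag $c_i$, and into $c_i$ with lag $r_i$, both from the source $r_i+c_i$;*
3. *into each $j\in R$ from $o$, with lag $o-j\in R$.*

**The Prefix**

Every reservoir position needs excitation $\theta$ in order to fire. Supplying it with $\theta$ separate pairs of ones would add $2\theta$ to $a(0)$, while the position contributes only one unit of inhibition. The prefix must therefore produce each of $|R|$ prescribed distances $\theta$ times using at most $|R|$ ones, without making any unintended distance frequent. We achieve this using incidences between points and lines in $\mathbb F_q^3$.

**Lemma 3.10.** *For the positions constructed in Lemma 3.9, one can construct in time $\mathrm{poly}(S,\theta)$ a prefix with $\min P\ge2T+n$ such that*

1. *$a(j)=\theta+\tau(j)$ for $j\in Z$;*
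2. *$a(j)\le\theta/4$ for $j\in[1,T)\setminus Z$;*
3. *$2\theta\le a(0)\le|R|$.*

**The Training Dynamics**

For a list $h$ of length at most $M$, we say that the weights *store $h$* if $k=1$ and

- $u=0$ outside $Z$, and $u=1$ on $R$;
- $1\le u_j\le1+|h|$ for $j\in Z_0$;
- $u_{c_i}=1+\mu_i(h)$ for all $i$.

**Lemma 3.11.** *Suppose that at most $2M+3$ mistakes have been made. On every input $x$:*

1. *If $k=0$ and $u\ge0$, no intermediate position fires and the answer is $0$.*
2. *If $k=1$ and $u=0$, or if $k=2$ and $0\le u\le(M+1)\mathbf 1_{Z_0}$, then the intermediate positions that fire are exactly those of $Z$, and the answer is $1$.*
3. *If the weights store $h$, the answer is $\hat y=A(h,x)$. No intermediate position outside $Z$ fires, $s_j=1-\hat y$ for all $j\in R$, and $s_{c_i}=\hat y$ if and only if $\omega_i=1$.*

By the first two cases, the first three mistakes install the program $u=\mathbf 1_Z$. After that, mistakes come in pairs. The first of a pair moves $k$ to $0$ or $2$, and the second brings it back to $1$. Together they add $\mathbf 1[s_j=\hat y]$ to $u_j$ for each $j\in Z$. This leaves the reservoir unchanged and writes $\omega$ into the cells. It may strengthen other inhibitory weights, but a NOR gate behaves in the same way however strong its inhibition is.

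**Remark 3.12.** The threshold may also be trained, as a bias on a constant input with initial value $-\theta-1$. The effective threshold is then $\theta+1-k$. It equals $\theta$ when $k=1$, and the inequalities used for $k=0$ and $k=2$ have slack at least $\theta/4$.

### 3.3 Length Complexity and Weight Sharing

The length complexity of Malach (2024) counts intermediate tokens, all of which are supervised. Our results separate the two resources involved. For every efficiently learnable class, polynomially many *generated* intermediate tokens suffice, and none of them needs to be *supervised*.

This depends on reusing the weights. In Malach's linear class, each position has its own weight vector, so updating the answer position never changes the CoT.

**Theorem 3.13.** *Consider a linear threshold next-token predictor with any fixed encoding of the input and any initialization, in which only the weights used at the answer position are trained. Suppose that $T=1$, or that these weights are not used at other positions. If the answer position reads $d<2^{n/2}-1$ features, then the predictor makes infinitely many mistakes on some sequence labeled by a parity.*

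Weight sharing was previously shown to reduce sample complexity (Joshi et al., 2025). When only the answer position is trained, it also marks the difference between a linear method over fixed features and a universal learner.

## 4 Discussion

The limitations of the perceptron are usually overcome by adding layers and propagating errors through them. We have shown that, in principle, it is enough to let the unit read its own output. With one fixed prompt, the original update rule then matches the mistake bound of any efficient deterministic learner, up to a factor of two and three additional mistakes. This supports a strong form of Malach's thesis: auto-regression alone can account for the ability to learn a computation that was never demonstrated.

Several questions remain. We do not know whether the factor of two is necessary, whether a constant threshold suffices, or how short the prefix and the CoT can be. The construction also relies on single-example updates. In view of Abbe et al. (2021), one might expect large batches at low precision to give exactly the power of statistical queries. Finally, it would be valuable to know whether natural prompts influence how a model learns in any comparable way.

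### Impact Statement

This work is theoretical. It shows that, in a simple model, a fixed string attached to the training inputs can determine how the model generalizes, even when all labels are correct. This may be relevant to the study of data poisoning.

## A Proofs

**Proof of Lemma 3.8.** The prefix is the same in every round, so $w=k\mathbf 1_P$ on lags $\ell\ge T+n$. Split the score at $j$ into three parts.

For $\ell\in P$, we have $s_{j+\ell}=\mathbf 1[j+\ell\in P]$. These lags contribute $k\,a(j)$.

The lags in $I$ contribute $\xi(j)=\sum_{\ell\in I}w_\ell s_{j+\ell}$. Each weight has magnitude at most $t$, so $|\xi(j)|\le nt$. If $j\ge n$, then $T+n\le j+\ell<2T+n$. All tokens in this range are zero, so $\xi(j)=0$.

The lags $\ell<T$ give the sum in (1), in which $j+\ell<2T<\min P$. ∎

**Proof of Lemma 3.9.** Call $T$, $e$, the $g_v$ and the node positions the *generators*. Let $G$ be their number, and let $H$ be the number of nodes. We choose them so that:

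> $(\ast)$ Every integer combination of generators whose coefficient vector has $\ell_1$-norm between $1$ and $24$ has absolute value greater than $2n$.

Choose the generators one at a time. Up to an overall sign, a combination involving the new generator is specified by its coefficient in $\{1,\dots,24\}$ and by one of at most $(2G+1)^{23}$ combinations of earlier generators. Each such combination excludes at most $4n+1$ values. So every interval of

$$W=24(4n+1)(2G+1)^{23}+1$$

consecutive integers contains a valid choice, which we find by enumeration.

Take $e$ and the $g_v$ in $(0,W]$. Order the nodes topologically, and place the $i$-th node from the end in $((7+i)W,(8+i)W]$. Take $T$ in $((16+2H)W,(17+2H)W]$. All these quantities are $\mathrm{poly}(S,\theta)$.

*Range and distinctness.* Every edge goes from a larger position to a smaller one, so wires are positive. Every node exceeds $8W>n$, so wires are less than $T$, including those leaving an input bit. Nodes and sources are at most $(16+2H)W<T$. Also $R^+\subseteq(0,7W]$, and hence $R^-\subseteq(W,o)$. Thus $Z\subseteq(0,T)$.

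Each element of $Z\cup I$ is defined as a nonzero combination of generators of norm at most $8$, plus an *offset* in $[0,n)$. The offset can be nonzero only for input bits and the wires leaving them. By $(\ast)$, an equation $j=j'$ or $j+\ell=j'$ among these elements holds only if it holds separately for the coefficient vectors and for the offsets. Different listed elements differ in their coefficients or their offsets, so they are distinct. Property $(\ast)$ also shows that each element of $Z$ exceeds $n$.

The links in the statement clearly exist. It remains to classify the solutions of $j+\ell=j'$ with $j,\ell\in Z$ and $j'\in Z\cup I$, where $j$ is not a wire.

*Solutions involving $R$.* The coefficient of $e$ is $+1$ on $R^+$, $-1$ on $R^-$, and $0$ elsewhere. So if any of the three terms is in $R$, exactly two are. Comparing the coefficients of the $g_v$ shows that these two come from the same tuple $\mathbf v$. If one of them is $j'$, they have the same coefficient of $e$ and are therefore equal. The third term is then $0$, which is impossible. So they are $j$ and $\ell$, one lies in $R^+$ and the other in $R^-$, and $j'=o$. These are the links of type 3.

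*Other solutions.* Define the *degree* of an element of $Z_0\cup I$ as the sum of its coefficients. Wires have degree $0$, nodes and input bits have degree $1$, and sources have degree $2$. Degrees add.

If $j$ is a source, then $\ell$ must be a wire and $j'$ a different source. But then $j'-j$ has four nonzero coefficients, while a wire has two. So there are no links into sources.

If $j$ is a node, there are two cases. If $\ell=\alpha-\beta$ is a wire, then $j'$ is a node or an input bit, and comparing coefficients and offsets gives $j=\beta$ and $j'=\alpha$. If $\ell$ is a node, then $j'=r_i+c_i$ is a source and $\{j,\ell\}=\{r_i,c_i\}$. These are the links of types 1 and 2. ∎

**Proof of Lemma 3.10.** A *block* is a finite set of integers of diameter less than $T$. We form $P$ by placing translates of blocks one after another, starting at position $2T+n$, with distance $T$ between the end of each block and the start of the next. Empty blocks are discarded. For $1\le j<T$, the value $a(j)$ is then the total number of pairs at distance $j$ inside blocks.

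*Blocks for $Z_0$.* For each $j\in Z_0$, take $\theta+\tau(j)$ copies of $\{0,j\}$.

*Blocks for $R$.* A *split* is a partition of $\{1,\dots,6\}$ into triples $J,J^c$ with $1\in J$. There are ten splits. For any triple $J$, regard $V_J=\prod_{i\in J}V_i$ as a subset of $\mathbb F_q^3$. Call an affine line in $\mathbb F_q^3$ *admissible* if its direction has no zero coordinate. For a split and an admissible line $\Lambda$, let

$$X=\{g(\mathbf v):\mathbf v\in\Lambda\cap V_J\},\qquad Y=\{g(\mathbf v):\mathbf v\in\Lambda\cap V_{J^c}\},$$

and define two blocks, each with two halves:

$$B^+=(e+X)\cup(-Y),\qquad B^-=(o-e-X)\cup Y .$$

Write $\theta=\sum_J\theta_J$ as a sum of ten non-negative integers with $\theta_J\le\theta/10+1$, one for each split. For each split and each admissible line, take $\theta_J$ copies of both $B^+$ and $B^-$.

*Distances between halves.* The difference between an element of the first half and an element of the second lies in $R^+$ for $B^+$, and in $R^-$ for $B^-$. In particular, it is positive and less than $T$.

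Fix $\mathbf v\in V_1\times\dots\times V_6$ and a split. The points $\mathbf v_J$ and $\mathbf v_{J^c}$ differ in all three coordinates, because the $V_i$ are disjoint. So exactly one admissible line contains both. Summing over splits, every element of $R$ occurs exactly $\sum_J\theta_J=\theta$ times.

*Distances within a half.* Such a distance has the form $g(\mathbf v)-g(\mathbf v')$, where $\mathbf v\ne\mathbf v'$ lie on an admissible line and in the same set $V_J$ or $V_{J^c}$. It is less than $3W<T$. The two points differ in every coordinate, so this combination involves six distinct generators.

By $(\ast)$, this distance is not in $Z$, since every element of $Z$ involves a generator other than the $g_v$. Again by $(\ast)$, its value determines $\mathbf v$ and $\mathbf v'$, and hence the split and the line. It therefore occurs only in the corresponding blocks $B^+$ and $B^-$, once in each copy. Its total multiplicity is at most $2(\theta/10+1)\le\theta/4$, as $\theta\ge40$. This proves parts 1 and 2.

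*The number of ones.* Since $\tau\le\theta$ and $1\le|Z_0|\le\theta/4$, the blocks for $Z_0$ contain between $2\theta$ and $\theta^2$ ones. Each point of $\mathbb F_q^3$ lies on $(q-1)^2$ admissible lines. So the blocks for $R$ contain

$$\theta\cdot2\cdot2\nu^3(q-1)^2\le576\,\theta\nu^5$$

ones. Hence $2\theta\le a(0)\le577\,\theta\nu^5\le2\nu^6=|R|$. ∎

**Proof of Lemma 3.11.** By Lemma 3.8 and the choice of $\theta_0$, we have $|\xi(j)|\le\theta/4$ for all $j$, and $\xi(j)=0$ on $Z$. We also have $(M+1)|Z_0|\le\theta/4$.

In all three cases, $u\ge0$ and $0\le k\le2$. So an intermediate position outside $Z$ has score at most $2\cdot\theta/4+\theta/4<\theta$, and does not fire.

*Part 1.* Every score is at most $\theta/4$.

*Part 2.* Suppose $k=1$ and $u=0$. The score at $j\in Z$ is $a(j)\ge\theta$, and the score at $0$ is at least $2\theta-\theta/4$.

Suppose instead that $k=2$ and $0\le u\le(M+1)\mathbf 1_{Z_0}$. The sum in (1) is at most $\|u\|_1\le\theta/4$. So every score on $Z\cup\{0\}$ is at least $2\theta-\theta/4-\theta/4>\theta$.

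*Part 3.* The vector $u$ is supported on $Z$, and the only nonzero tokens in the sum in (1) are at positions in $Z\cup I$. So only links contribute to this sum. Since $k=1$ and $a(j)=\theta+\tau(j)$, a position $j\in Z$ fires if and only if

$$\sum_{\text{links into }j}u_\ell\,s_{j+\ell}\le\tau(j).$$

Every lag in $Z$ has $1\le u_\ell\le M+1$. We now apply Lemma 3.9.

- A source has no incoming links, so it fires.
- Reader $r_i$ receives inhibition $u_{c_i}=1+\mu_i(h)$ and has tolerance $1$. It outputs $1-\mu_i(h)$.
- A gate has tolerance $0$, so it fires exactly when all its predecessors are $0$. By induction in topological order, all gates are correct. In particular, $s_o=\hat y$.
- Cell $c_i$ receives $u_{r_i}\in[1,M+1]$ from its source. Its predecessors add $0$ if $\hat y\oplus\omega_i=0$, and at least $M+1$ otherwise. Its tolerance is $M+1$, so $s_{c_i}=1\oplus\hat y\oplus\omega_i$. This equals $\hat y$ exactly when $\omega_i=1$.
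- A reservoir position receives inhibition $s_o$ and has tolerance $0$. It outputs $1-\hat y$.

The tokens at wire positions affect none of these values.

Finally, the score at the answer position is $a(0)-\sum_{\ell\in Z}u_\ell s_\ell+\xi(0)$. If $\hat y=0$, the whole reservoir fires, and the score is at most $a(0)-|R|+\theta/4<\theta$. If $\hat y=1$, the reservoir is silent, and the score is at least $2\theta-(M+1)|Z_0|-\theta/4>\theta$. In both cases $s_0=\hat y$. ∎

**Proof of Theorem 3.3.** Use the prefix and length from Lemmas 3.9 and 3.10. The weights change only on mistakes. Let $s$ denote the vector of intermediate tokens in a round. A wrong answer $0$ changes $(k,u)$ to $(k+1,u-s)$, and a wrong answer $1$ changes it to $(k-1,u+s)$.

By parts 1 and 2 of Lemma 3.11, the first three mistakes give

$$(0,0)\ \to\ (1,0)\ \to\ (0,\mathbf 1_Z)\ \to\ (1,\mathbf 1_Z).$$

The answer is constant in the first three states. The last state stores the empty list $h_0$.

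Suppose that after $2i+3$ mistakes, with $i<M$, the weights store $h_i$. Let the next mistake be on $(x,y)$, with intermediate tokens $s$. By part 3, the answer is $\hat y=A(h_i,x)=1-y$, and $s$ is supported on $Z$.

- If $\hat y=1$, the new state is $(0,u+s)$. By part 1, the answer is now always $0$, and the next mistake leads to $(1,u+s)$.
- If $\hat y=0$, the new state is $(2,u-s)$. The whole reservoir fired, so $u-s$ vanishes on $R$, and $0\le u-s\le(M+1)\mathbf 1_{Z_0}$. By part 2, the answer is now always $1$, and the next mistake leads to $(1,u-s+\mathbf 1_Z)$.

In both cases, after $2i+5$ mistakes we have $k=1$, and the new vector $u'$ is supported on $Z$ with

$$u'_j=u_j+\mathbf 1[s_j=\hat y]\qquad\text{for }j\in Z .$$

By part 3, the increment is $0$ on $R$, and the increments on the cells form the vector $\omega$. On the rest of $Z_0$ it is $0$ or $1$. Since $\mu(h_i)+\omega=\mu(h_{i+1})$, the weights store $h_{i+1}$.

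By induction, the weights store $h_i$ after $2i+3$ mistakes for every $i\le M$. Part 3 then gives the claimed answers. ∎

**Proof of Corollary 3.4.** Apply Theorem 3.3 with $\theta=\theta_0$. Suppose that a $(2M+4)$-th mistake occurs on a sequence labeled by $f\in\mathcal F$. The examples of mistakes $4,6,\dots,2M+4$ form a sequence of length $M+1$, labeled by $f$, on which $A$ errs at every step. This contradicts the mistake bound.

For parities, let $A$ predict with a parity consistent with $h$, found by Gaussian elimination (and predict $0$ if there is none). On a sequence labeled by a parity, it can err only on an input outside the $\mathbb F_2$-span of the previous inputs. So its mistake bound is $n$. ∎

**Proof of Corollary 3.5.** We use Weighted Majority (Littlestone & Warmuth, 1994). There are fewer than $2t$ programs of at most $\log_2t$ bits. Each defines an expert, which runs the program on the list of that expert's own earlier mistakes, and predicts $0$ if no bit is returned within $t$ steps. The expert for the program in the statement errs at most $M$ times.

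Let $A$ predict by a weighted vote, where each expert starts with weight $1$ and has its weight halved when it errs. Each mistake of $A$ multiplies the total weight by at most $3/4$. After $L$ mistakes we therefore have $2^{-M}\le2t(3/4)^L$, so $L\le2.5(M+\log_2(2t))$.

Apply Theorem 3.3 to $A$, on lists of length at most $\lceil2.5(t+\log_2(2t))\rceil$. The resulting perceptron depends only on $n$ and $t$. The argument of Corollary 3.4 gives the stated bound. ∎

**Proof of Corollary 3.6.** We collect positive and negative examples separately, as in the two-oracle PAC model (Haussler et al., 1991). Draw the coins of $B$ and independent uniform bits $b_1,\dots,b_m$, and hard-wire them into the following learner $A$. If $|h|=i<m$, it predicts $1-b_{i+1}$. Otherwise it predicts with the hypothesis $\hat f$ that $B$ returns on the first $m$ entries of $h$. Apply Theorem 3.3 with $M=N\ge m$ and $\theta=\theta_0$.

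*Part 1.* Condition on the hard-wired bits. For $i\le m$, the $i$-th entry of $h$ is the first example with label $b_i$ after mistake $2i+1$. That mistake occurs at an almost surely finite stopping time. So the entry has law $\mathcal D(\cdot\mid y=b_i)$, independently of the past. Averaging over the $b_i$, the first $m$ entries are i.i.d. from $\mathcal D'$ and independent of the coins of $B$. After $2m+3$ mistakes, the perceptron computes $\hat f$.

Before that point, its answers do not depend on $x$. With balanced labels, each mistake therefore takes two rounds in expectation.

*Part 2.* If only one label occurs, the perceptron makes at most one mistake, since its first two states answer $0$ and $1$ respectively. Its average error is then at most $1/N\le\epsilon$.

Otherwise, $\mathcal D'$ is realizable and $\mathcal D\le2\mathcal D'$ pointwise. By part 1, $\mathbb E[\mathrm{err}_{\mathcal D}(\hat f)]\le2\epsilon$. Let $Q$ count the rounds, among the first $N$, that come after $\hat f$ is determined and on which $\hat f$ errs. Each new example is independent of the past, so $\mathbb E[Q]\le2\epsilon N$.

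There are at most $N\le2M+3$ mistakes in these rounds, so Theorem 3.3 applies throughout. At most $m+Q$ of the mistakes have numbers in $\{4,6,8,\dots\}$. Hence there are at most $2(m+Q)+3$ mistakes in total. The expected error of the predictor used in a uniformly random round equals the expected fraction of mistakes, which is at most

$$\frac{2m+3}{N}+4\epsilon\le5\epsilon.\qquad∎$$

**Proof of Theorem 3.7.** Let $w^{(i)}$ and $\bar w^{(i)}$ be the weights of the logistic model and of the perceptron after $i$ rounds. Put $\rho=\exp(-\eta/4)\le\delta/(8Nd)$. We show by induction that, as long as all tokens have agreed,

$$\|w^{(i)}/\eta-\bar w^{(i)}\|_1\le\tfrac18+id\rho\le\tfrac14 .$$

This holds for $i=0$. The scores of the perceptron are integers, so they are at distance at least $\frac12$ from $\theta-\frac12$. On a common context, the induction hypothesis implies that the logit of the logistic model is at least $\eta/4$ if the perceptron fires, and at most $-\eta/4$ if it does not. Thus $\pi_j$ is within $\rho$ of the perceptron's token.

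In particular, each new token disagrees with probability at most $\rho$. If all tokens in the round agree, the SGD step divided by $\eta$ differs from the perceptron step by at most $\rho$ in each coordinate. This completes the induction. A union bound over the $NT\le Nd$ generated tokens finishes the proof. ∎

**Proof of Theorem 3.13.** In both cases, the features read at the answer position form a vector $\phi(x)\in\mathbb R^d$ that does not change during training. Every predictor used is therefore an affine threshold function of $\phi(x)$.

Suppose that every parity had this form. The domain is finite, so we can shift thresholds to avoid ties. We would then obtain a real matrix of rank at most $d+1$ with the sign pattern of the $2^n\times2^n$ Hadamard matrix. Forster (2002) proved that every such matrix has rank at least $2^{n/2}$, a contradiction.

So some parity differs from every predictor that the model can reach. Presenting, in each round, an input on which the current predictor disagrees with this parity causes infinitely many mistakes. ∎
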